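# Turing Completeness of Recurrent Neural Networks with Unreliable Growing Memory: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-precision recurrent neural network (RNN) with growing memory modules is Turing-complete, provided that its neurons never err. We ask what remains when every neuron, including those stored in the modules, can fail at every step. The two standard fault models give opposite answers.

Suppose first that faults are only known to have probability *at most* ε and may otherwise be adversarial. Then, for every ε > 0, a fixed network retains only a bounded number of bits in the long run. If its input encoding is computable and its answer must persist, it recognizes only decidable languages, however long it runs. The same holds for counter machines, which answers a question of Çapuni and Gács.

Suppose instead that one-bit neurons flip independently with probability *exactly* ε. Then, for every 0 < ε < 1/2, there is a Turing-complete network. It holds its input and data in the sizes of its modules, and it simulates counter machines indefinitely, with polynomial slowdown and arbitrarily small total error probability. For Turing machines the time is exponential in the space used. In this model, exponential time is necessary even to read the input back.

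## 1 Introduction

Theories of neural computation seek the weakest physical assumptions under which a network can run arbitrary algorithms. The classical simulation of Turing machines by RNNs uses neurons of unbounded precision [2]. Chung and Siegelmann [1] replaced precision by growth: a fixed controller pushes bounded-precision neurons onto stacks and later releases them. Their stored neurons are passive and keep their values perfectly for any length of time. However, the main physical reason to bound precision is noise, and noise reaches stored neurons too. Networks of fixed size fall to finite-state power or below under noise [3, 4]. This paper asks whether growth overcomes that barrier.

The general idea is as follows. A fixed controller cannot refresh an unbounded store, so the stored values decay and only the *number* of neurons in each module endures. The network becomes a counter machine with faulty control, faulty increments and faulty zero tests. Its fate depends on what is known about the faults.

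If only an upper bound on the fault probability is known [6, 8], the faults can exert a small systematic force on the counters. We prove that such a force can steer every configuration, in linear time, onto one of finitely many trajectories (Theorem 1). This rules out Turing completeness with persistent answers, for every network and every ε > 0.

If all neurons flip independently at the same rate, as in von Neumann's model [5], errors can be made to cancel. We construct a network that exploits this at any rate strictly between 0 and 1/2 (Theorem 2). It is slow, but we show that exponential time cannot be avoided (Theorem 3).

The closest earlier work is the reliable Turing machine of Çapuni and Gács [8]. It tolerates faults of sufficiently small bounded probability with nearly linear overhead, but only the head may fail. They remark that reliable serial computation seems impossible if every memory cell can fail. They also ask what faulty counter machines can do, and observe that an impossibility theorem must allow such a machine to remember some bits forever. Theorem 1 is such a theorem. Theorem 2 shows that the conclusion depends on the fault model. Reliable cellular automata [7] let every cell fail, but use unboundedly many active processors.

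Other results differ in what may fail. The undecidability proofs for constrained random walks and queueing networks in [9, 10] use deterministic dynamics. The probabilistic lossy channel systems of [11] have a reliable controller. Robustness is known to imply decidability for piecewise affine systems on bounded domains [12], whereas counters are unbounded and can live on many scales at once. We borrow two standard ideas: describing large counters by their drift on each face of the orthant [13], and protecting bounded circuits by bundles of neurons [5].

Section 2 defines the models. Section 3 treats faults of bounded probability, and Section 4 treats independent faults. Section 5 relates the latter model to space-bounded Turing machines. Section 6 concludes.

## 2 Background and Notation

A *counter machine* has a finite state and finitely many nonnegative integer counters. Depending on the state and on which counters are zero, a step selects a new state and changes each counter by at most one. A fixed counter machine can simulate a given Turing machine, with an input of length $\ell$ encoded by an integer $2^{O(\ell)}$. A halting computation in space $S\ge\ell$ then takes $2^{O(S)}$ steps [14].

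A *bounded-precision RNN* has $n$ active neurons with values in a finite set $\mathcal V\subset[0,1]$ containing 0 and 1. It has $d$ *growing memory modules* [1]. Each is a stack of stored neurons, initially nonzero, with its own active push neuron $u$ and pop neuron $o$. A step has three stages.

1. The active neurons receive their *intended values* $\sigma(W\mathbf x+\mathbf b)$, rounded into $\mathcal V$. Here $\sigma(y)=\min(1,\max(0,y))$.
2. In each module, if $u>0$, a neuron with that value is pushed and $u$ is reset to 0. Then, if $o=0$, the top neuron is removed if there is one. In that case $o$ receives the new top value, or a fixed default value if the stack is now empty.
3. The stored neurons keep their values.

A configuration $z$ lists all active and stored values. We write $|z|$ for the largest module size or counter value.

A *fault* gives an active neuron in stage 1, or a stored neuron in stage 3, some other value in $\mathcal V$. Its *site* is the pair (neuron, time), where a stored neuron is named by its module and height. In a counter machine, a fault replaces a step by an arbitrary change of state and arbitrary changes of at most one in the counters. Its site is its time.

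**Definition 1.** A random run is *ε-bounded* [8] if, for every finite set $A$ of sites, the probability of faults at all sites of $A$ is at most $\varepsilon^{|A|}$. A network with $\mathcal V=\{0,1\}$ has *independent faults of rate ε* if every site is faulty independently with probability exactly ε.

Independent faults arise, for example, when Gaussian noise is added to each bit and the result is rounded.

A single output spike can be a fault, so we require answers to persist. Two random runs are *eventually alike* if the law of the first from some time onward equals the law of the second from some, possibly different, time onward. A *long-run property* is a property of laws on which eventually alike runs agree.

*Example.* "At every sufficiently late time, the output neuron fires with probability at least 2/3" is a long-run property. So is "with probability at least 2/3, the first module is eventually always larger than the second."

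## 3 Finite Memory under Faults of Bounded Probability

**Theorem 1.** *Fix ε > 0 and either a counter machine or a bounded-precision RNN with growing memory modules. There are finitely many ε-bounded random runs $\mathcal R_1,\dots,\mathcal R_B$ and a constant $C$ with the following property. Every configuration $z$ has an ε-bounded random run which, from some time at most $C(|z|+1)$ onward, has the same law as a tail of some $\mathcal R_i$.*

*Proof.* We outline the argument here and give it in full in Appendix A. Faults in stored neurons erase everything below a fixed depth, which leaves a counter machine. Rare further faults add or remove one unit from a large counter without changing anything the controller can see.

We then use induction on the number of counters that can be tested for zero. The induction hypothesis removes intermediate scales: each counter can be made either bounded or comparable to the largest one. Up to rescaling, such configurations form a compact set. Compactness yields finitely many cycles that return to the same shape at a different scale. Contracting cycles lead to bounded configurations. Expanding cycles can be adjusted to pass through any prescribed large scale, so all runs that use the same cycle can be merged. □

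*Example.* A machine that repeatedly transfers one counter into another and back preserves their sum when there are no faults. Faults can change the sum by a fixed percentage in each round. They can therefore bring any two large sums to the same value.

**Corollary 1.1.** *Among any $B+1$ configurations, two have ε-bounded runs that are eventually alike.*

Thus at most $\log_2B$ bits of the initial configuration are protected against all ε-bounded faults, however the input is encoded.

**Corollary 1.2.** *Fix a long-run property and a computable encoding of words as configurations. Suppose that every ε-bounded run from the encoding of a word in a language $\mathcal L$ has the property, and that no ε-bounded run from the encoding of any other word has it. Then $\mathcal L$ is decidable.*

The proof is in Appendix A.3. In particular, no such machine or network recognizes the halting problem, whatever its size, precision or running time.

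## 4 Turing Completeness under Independent Faults

We now use one-bit neurons, integer weights and the default value $-1$. Let $X_j(t)$ be the size of module $j$. Its *flag* $e_j(t)$ is 1 if its pop neuron holds the default value, and 0 otherwise. The network observes the module only through one noisy neuron with intended value $\sigma(-o_j)=e_j$. Stored values therefore have no effect.

We first describe the encoding. Some modules are *registers*. One register $U$ holds a unit, and a counter with value $k$ is represented by a register of size about $(k+\frac12)X_U$. The other modules are *gates*, one for each instruction of a control program. The largest gate identifies the current instruction, and hence the simulated state. A register $A$ is decoded as $\lfloor X_A/X_U\rfloor$.

Given a configuration $z$ and an integer $\nu\ge|z|$, the encoding $\rho(z,\nu)$ gives size $2\nu^{12}$ to $U$, size $(2k+1)\nu^{12}$ to a register representing $k$, and size $\nu^{12}$ to the starting gate. Appendix B.6 adds two bookkeeping counters, with values $\nu$ and 0. All other modules are empty. The encoding does not depend on the running time.

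**Theorem 2.** *Let $\mathcal M$ be a counter machine and let $0<\varepsilon_1\le\varepsilon_2<1/2$. There are a one-bit RNN with growing memory modules and constants $C,c>0$ such that the following holds for all $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, all $z$ and all $\nu\ge\max(|z|,C)$.*

*Start the network from $\rho(z,\nu)$ under independent faults of rate ε. With probability at least $1-\exp(-\nu^c)$, there are times $0=t_0<t_1<\cdots$, one for each configuration in the run of $\mathcal M$ from $z$, such that*

$$t_k\le C(\nu+k)^{14}$$

*and the sizes at time $t_k$ decode to the $k$th configuration. On the same event, if $\mathcal M$ halts after $T$ steps, the gate of its halting state is the largest gate at all times from $t_T$ onward.*

*Proof.* The full proof is in Appendix B. The basic operation pours one register into others until it is empty. A nonempty module never raises its flag, and this remains exactly true under noise. We build circuits that respond, in expectation, to an exact product of flags. A nonempty gate can therefore switch off an operation with no residual bias. By symmetry, all operations that are switched on proceed at the same mean rate. Errors up to time $t$ are then only $O((t+\nu)^{2/3})$. The program enlarges its unit often enough that the relative errors are summable. □

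Taking $\mathcal M$ to be universal gives the following result.

**Corollary 2.1.** *For every $0<\varepsilon<1/2$, some fixed one-bit RNN with growing memory modules is Turing-complete under independent faults of rate ε, with encoded input and a persistent answer. The encoding can make the error probability arbitrarily small. At fixed error probability, a computation of a given Turing machine that halts in space $S$, with $S$ at least the input length, takes time $2^{O(S)}$.*

Independent faults of rate ε are themselves ε-bounded. By Corollary 1.2, this same network fails under some other ε-bounded faults.

## 5 Noisy RNNs and Space-Bounded Turing Machines

The exponential time in Corollary 2.1 reflects a limitation of the model.

**Theorem 3.** *Fix a one-bit RNN with growing memory modules under independent faults of rate $0<\varepsilon<1/2$, and let $t\ge2$. Up to total variation distance $1/t$, the law of the active neurons over the first $t$ steps is determined by $O(\log t)$ bits of the initial configuration.*

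*If ε is rational and the initial sizes are at most $t$, a probabilistic Turing machine can sample the active values and sizes at time $t$ from these bits, within distance $2/t$, in space $O(\log t)$ and time $t^{O(1)}$.*

*Proof.* Flipping a bit with probability ε is equivalent to replacing it by a fair bit with probability $2\varepsilon$. Consider a second process, driven by the same noise, which also replaces every stored neuron at depth greater than $K$ by a fresh fair bit, initially and after each step.

A neuron rising from below depth $K$ spends at least $K-3$ further steps in the top $K$ positions before it is read. During that time it is replaced by a bit common to both processes, except with probability $(1-2\varepsilon)^{K-3}$. At most one neuron per module enters these positions from below in each step. Hence the active values and sizes ever disagree with probability at most $dt(1-2\varepsilon)^{K-3}$. This is at most $1/t$ for some $K=O(\log t)$.

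The second process needs only the active values, the top $K$ values of each module, and the sizes. For the first claim, initial sizes can be capped at $t+2$. For the second, each fault can be sampled to sufficient accuracy with $O(\log t)$ random bits. □

Say that a network decides a language in time $t(\ell)$ if comparing two designated modules at that time gives the answer with probability at least 2/3. We require the initial sizes to be at most $t(\ell)$ and the encoder to use space $O(\log t(\ell))$.

**Corollary 3.1.** *Consider one-bit networks under independent faults of rational rate $0<\varepsilon<1/2$.*

*(a) If every $\ell$-bit input can be recovered with probability at least 2/3 from the first $t$ steps of a fixed network's active neurons, then $t\ge2^{\Omega(\ell)}$, under any encoding.*

*(b) For space-constructible $S(\ell)\ge\ell$, the class of languages decided in time $2^{O(S)}$ contains $\mathrm{DSPACE}(S)$ and is contained in $\mathrm{BPSPACE}(S)$.*

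For (a), when $t\ge7$, distinct inputs must differ in the $O(\log t)$ bits of Theorem 3. Part (b) combines Theorems 2 and 3.

## 6 Discussion and Conclusion

A growing network can keep information in the values of its stored neurons or in their number. Noise in the stored neurons removes the first option. The second supports universal computation when the fault rate is uniform and symmetric. It protects only finitely many bits when the rate is merely bounded. The perfect passive storage assumed in [1] is therefore essential to its efficient simulation, and its removal separates the two classical fault models.

The network of Theorem 2 is very large, and we have not optimized its size or the exponent 14. It needs no tuning to the value of ε within the chosen interval, but our proof uses the equality of the rates across neurons. The case of independent faults with unequal, asymmetric rates lies between our two main theorems and is not settled here.

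## A Proof of Theorem 1

### A.1 Steering a counter system

A *controlled system* has a finite state set, $d$ nonnegative counters, an integer $L\ge2$ and a transition function $\delta$. A step takes $(q,x)$ to $(q',x+\Delta+w)$, where

$$(q',\Delta)=\delta(q,\min(x,L)),\qquad \|\Delta\|_\infty<L,\qquad x+\Delta\ge0.$$

The minimum is taken coordinatewise. The *control* $w\in\{-1,0,1\}^d$ may be chosen freely, except that $w_k=0$ when $x_k<L$. A counter thus changes by at most $L$ per step. "Reaches" will mean "reaches for some choice of controls."

**Proposition A.** *Every controlled system has finitely many infinite runs such that every configuration $z$ reaches one of them within $O(|z|+1)$ steps.*

**Subsystems.** For $T\subseteq\{1,\dots,d\}$, define the *$T$-system* as follows. Counters in $T$ are *tested* as before. The others are *free*: they range over $\mathbb Z$ and are always treated as being at least $L$. A *translation* adds a vector supported on the free counters, and it takes runs to runs. The *size* of a configuration is its largest tested counter, or 0 if there is none.

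For $T'\subset T$, a run of the $T'$-system is a run of the $T$-system as long as the counters in $T\setminus T'$ remain at least $L$.

**Modes and points.** A *mode* $m$ of the $T$-system consists of a set $S$ containing all free counters, a state, and values for the counters outside $S$. We require that, when the counters in $S$ are made free, some run of positive length returns to this state and these values. Fix such a closed run that uses no control on $S$. Let $D_m\in\mathbb R^S$ be its average displacement per step. Write $\langle m,x\rangle$ for the configuration obtained by giving the counters in $S$ the values $x$.

A *point* is a pair $s=(m,u)$, where $u\in\mathbb R^S$ is positive on $S\cap T$. Its *size* is its largest coordinate in $S\cap T$, or 0 if there is none. Put

$$\lambda s=(m,\lambda u),\qquad s[R]=\langle m,\lfloor Ru\rfloor\rangle .$$

**Moves.** We write $(m,u)\leadsto(m',u')$, and call this a *move of duration $\theta$*, if $u$ and $u'$ have open neighborhoods $A$ and $A'$ with the following property. For all sufficiently large real $R$ and all integer vectors $x\in RA$ and $x'\in RA'$, the configuration $\langle m,x\rangle$ reaches $\langle m',x'\rangle$ within $\theta R$ steps.

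Moves can be composed, rescaled and translated. They remain valid under small changes of either endpoint.

**Lemma A.1.** *If $\theta>0$ and $u_k>L\theta$ for all $k\in S\cap T$, then $(m,u)\leadsto(m,u+\theta D_m)$ with duration $\theta$.*

*Proof.* Repeat the closed run as many whole times as fit into $\theta R$ steps. For small neighborhoods and large $R$, the tested counters in $S$ stay above $L$. The discrepancy from the desired endpoint is an integer vector of norm at most $\theta R/2$, and the controls remove it. □

Call $s$ *expanding* if $s\leadsto\lambda s$ for some $\lambda>1$, and *contracting* if this holds for some $0<\lambda<1$.

**Lemma A.2.** *For such a point there are $C,R_0>1$ with the following property. Whenever $R\ge R_0$ and $R'\ge CR$, the configuration $s[R]$ reaches $s[R']$ if $s$ is expanding, and $s[R']$ reaches $s[R]$ if $s$ is contracting. Each takes at most $CR'$ steps.*

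*Proof.* There is a closed interval around $\lambda$, not containing 1, such that $s[r]$ reaches $s[\mu r]$ in $O(r)$ steps for all $\mu$ in the interval and all large $r$. Every sufficiently large ratio, or sufficiently small ratio in the contracting case, is an integer power of some such $\mu$. Iterate. The times form a geometric sum. □

**Lemma A.3.** *For every $T$, there are a finite set $\mathcal E_T$ of expanding points and constants $C,R_0$ such that:*

*(i) For $R\ge R_0$, every configuration of size at most $R$ reaches, within $CR$ steps, a translate of $s[R]$ for some $s\in\mathcal E_T$.*

*(ii) For $r>0$, every point of size at most $r$ has a move of duration at most $Cr$ to a translate of $rs$ for some $s\in\mathcal E_T$.*

*Proof.* We use induction on $|T|$. If $T=\varnothing$, the state evolves autonomously and the modes are its periodic states. Take the points $(m,D_m)$. Lemma A.1 shows that they are expanding and proves (ii). Statement (i) holds because a periodic state is reached in bounded time.

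Now let $T\ne\varnothing$. Take common constants $C\ge1$ and $R_0$ for all proper subsets of $T$, and put $\Lambda=4LC$.

*Step 1: removing intermediate scales.* Consider a point of size $\ell>0$, or a configuration of sufficiently large size $\ell$. One of the $d$ open intervals $(\ell\Lambda^{-j},\ell\Lambda^{-j+1})$, $1\le j\le d$, contains no tested coordinate. Let $r$ be its left endpoint. Let $T'$ consist of the tested coordinates that are at most $r$, including, for a point, all those outside $S$. Then $T'$ is a proper subset of $T$.

Apply the induction hypothesis for $T'$ at scale $r$. The coordinates in $T\setminus T'$ start at $\Lambda r$ or more and change by at most $LCr=\Lambda r/4$. The resulting run or move is therefore valid in the $T$-system.

Since $r\ge\ell\Lambda^{-d}$, the result lies in a fixed compact set after division by $\ell$. Precisely, for a small constant $c>0$, let $\mathcal K$ be the set of points satisfying three conditions:

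- the mode occurs in some $\mathcal E_{T'}$ with $T'\subsetneq T$;
- the coordinates in $S\cap T$ lie in $[c,1/c]$;
- the free coordinates are zero.

Every point of $\mathcal K$ has positive size. A configuration of large size $\ell$ reaches, within $\ell$ steps, a translate of some $\langle m,x\rangle$ with $(m,x/\ell)\in\mathcal K$. A point of size $\ell>0$ has a move of duration at most $\ell$ to a translate of a point of $\ell\mathcal K$.

*Step 2: finding cycles.* Apply Step 1 to every point of $\mathcal K$. Each resulting move is valid on a neighborhood of its starting point, so finitely many of these moves cover $\mathcal K$. Their targets are translates of positive multiples of finitely many points $s_1,\dots,s_N\in\mathcal K$.

Each $s_i$ in turn moves to a translate of a multiple of some $s_j$. Within $N$ such moves we arrive at an index on a cycle. For this index,

$$s_i\leadsto\lambda s_i+a,$$

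where $a$ is a translation. Perturbing the target, we may assume $\lambda\ne1$. The point $s=s_i+a/(\lambda-1)$ then satisfies $s\leadsto\lambda s$.

We obtain a finite set $\mathcal P$ of expanding or contracting points with two properties:

(a) A configuration of sufficiently large size $\ell$ reaches, in $O(\ell)$ steps, a translate of $s[\ell']$, where $s\in\mathcal P$ and $\ell'=\Theta(\ell)$.

(b) A point of size $\ell>0$ has a move of duration $O(\ell)$ to a translate of $\ell's$, where $s\in\mathcal P$ and $\ell'=\Theta(\ell)$.

*Step 3: small configurations.* Increase $R_0$ so that it serves in Lemma A.2 for all of $\mathcal P$. Choose $R_1$ larger than the sizes of all $s[R_0]$ with $s\in\mathcal P$. Take it also so large that, for $\ell\ge R_1$, property (a) applies and Lemma A.2 connects the scales $\ell'$ and $R_0$.

Call a configuration *small* if its size is below $R_1$. Any other configuration reaches, in time linear in its size, either a translate of $s[\ell']$ with $s$ expanding, or a small configuration.

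From a small configuration, run without control until the configuration is no longer small. Apply the preceding paragraph, and repeat. Either an expanding point is reached, or a small configuration recurs up to translation. In the second case that configuration defines a mode $m$ whose set $S$ consists of the free counters. The point $(m,D_m)$ is expanding by Lemma A.1.

There are finitely many small configurations up to translation. Fix one such finite run for each. Let $\mathcal E$ consist of the expanding points of $\mathcal P$ and the new points $(m,D_m)$. We have shown:

$(*)$ Every configuration of size $\ell$ reaches, in $O(\ell+1)$ steps, a translate of $s[\ell']$, where $s\in\mathcal E$ and $\ell'=O(\ell+1)$ is large enough for Lemma A.2.

Lemma A.2 now gives (i) with $\mathcal E_T=C_1\mathcal E$, for every sufficiently large constant $C_1$.

*Step 4: proof of (ii).* Take a point of size $\ell\le r$. If $\ell>0$, begin with the move in (b), ending at $\ell's+a$. At scale $R$, choose its endpoint to be $s[\ell'R]+\lfloor Ra\rfloor$. If $s$ is contracting, continue by Lemma A.2 to $s[R_0]+\lfloor Ra\rfloor$. If $\ell=0$, begin instead with the move of duration $r$ from Lemma A.1.

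In the last two cases we have reached a configuration independent of $R$, translated by $\lfloor Ra\rfloor$ for a fixed $a$. By $(*)$, a run independent of $R$ leads from there to a translate of $s^*[\ell^*]$ with $s^*\in\mathcal E$. In the remaining case, where $s$ is expanding, put $s^*=s$.

Let $s^*\leadsto\lambda s^*$ with $\lambda>1$. For $C_1$ sufficiently large, Lemma A.2 takes us in every case to

$$s^*[C_1rR/\lambda]+\lfloor Ra\rfloor+O(1),$$

where the $O(1)$ term is a translation independent of $R$. Finish with the move $s^*\leadsto\lambda s^*$, rescaled and translated.

The first move starts from a whole neighborhood, and the last ends in a whole neighborhood. Neither $s^*$ nor $a$ depends on $R$. The composite is therefore a move to $C_1rs^*+a$. The fixed run takes $o(R)$ steps, so the duration is $O(r)$, with a constant independent of the starting point. □

*Proof of Proposition A.* Take $T=\{1,\dots,d\}$, so that there are no translations. For each $s\in\mathcal E_T$, use Lemma A.2 with sufficiently large $C,R_0$ to fix an infinite run through $s[R_0],s[CR_0],s[C^2R_0],\dots$. If $S$ is empty, repeat the closed run of the mode. Given $z$, apply (i) with the least $R=C^jR_0$ that is at least $|z|$. □

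### A.2 Realizing the controls by faults

**Counter machines.** Take an integer $V\ge1/\varepsilon$ and put $L=V+1$. One step of the controlled system consists of $V$ machine steps followed by a control $w$.

To realize it, insert one extra step before a uniformly random one of these $V$ steps. The extra step keeps the state and adds $w$. Controlled counters start at $V+1$ or more, so all zero tests are unaffected, and the result does not depend on the chosen position. Choose the positions independently in different blocks. A set $A$ of times is then entirely faulty with probability at most $V^{-|A|}$.

**Networks.** Take an integer $V\ge\max(2,2/\varepsilon)$ and put $h=2V+1$. A *block* consists of $V$ steps without active faults. Every neuron stored at depth greater than $V+1$ at the start of a block is set to 1 at an independent, uniformly random time in that block. These neurons cannot be read during the block, so its outcome is deterministic.

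After a block, all values below depth $h$ equal 1, and all stored values are nonzero. The configuration is thus described by the module sizes and a finite state, namely the active values and the top $h$ values of each module. We begin every run with one block to put it in this form.

Let $N=2n+d(h+1)$, and take an integer $V'\ge(2/\varepsilon)^N$. One step of the controlled system consists of $V'$ blocks and a control $w$, with $L=VV'+h+3$. To realize $w$, insert a two-step *stall* before a uniformly random one of these blocks.

- In the first step, faults in the push and pop neurons change the size of each module $j$ by $w_j$. In each changed module, faults restore the top $h$ values and set the value below them to 1.
- In the second step, faults restore all active values without changing any size. Push neurons are set to 0. A pop neuron that held the default value of an empty module is set to 0, which reproduces that value. Every other pop neuron held a nonzero value in $\mathcal V$, which is restored directly.

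The net effect is to add or remove a neuron of value 1 at the bottom of a large module. That position is not reached during the $V'$ blocks, so the outcome is independent of the position of the stall.

A stall uses at most $N$ sites, and a given time belongs to it with probability at most $1/V'$. Stalls are chosen independently. Hence a set $A'$ consists of stall faults with probability at most $(V')^{-|A'|/N}\le(\varepsilon/2)^{|A'|}$. Conditional on all stalls, a set $A''$ consists of erasure faults with probability at most $V^{-|A''|}$. Summing over the $2^{|A|}$ partitions $A=A'\cup A''$ shows that the run is ε-bounded.

**Conclusion.** In both cases, every controlled run has an ε-bounded realization whose future law, at the boundary between controlled steps, depends only on the remaining controlled run. Apply Proposition A, retaining only those parts of its runs that are reachable from actual configurations. Their realizations are the required $\mathcal R_i$. □

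### A.3 Proof of Corollary 1.2

Say that two configurations *meet* if they have finite controlled runs with the same endpoint. For networks, perform the initial block first. Meeting is semidecidable. Configurations that meet have eventually alike ε-bounded runs, so encoded words that meet agree on membership in $\mathcal L$.

For each run in Proposition A that is reached from an encoded word, fix one such word and its membership bit. This is a finite table. Every encoded word meets an entry of the table, because two configurations that reach the same infinite run meet further along it. To decide $\mathcal L$, search for such a meeting and return that entry's bit. □

## B Proof of Theorem 2

Put $\eta=1-2\varepsilon$ and $\eta_0=1-2\varepsilon_2$. Constants may depend on $\mathcal M,\varepsilon_1,\varepsilon_2$, but on nothing else. We represent a neuron with intended value $y$ as $1\{\omega\le\varepsilon+\eta y\}$, where the variables $\omega$ are independent and uniform on $[0,1]$. A *null* neuron has intended value 0.

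A module's *increment* is $\xi=u+o-1$, evaluated before stage 2. Thus $X(t)=(X(t-1)+\xi(t))^+$, or equivalently

$$X(t)=\max\Big\{X(s)+\sum_{s<i\le t}\xi(i),\ \max_{s\le r\le t}\sum_{r<i\le t}\xi(i)\Big\}.\tag{1}$$

A *failed pop* is a step with $X(t-1)=0$ and $\xi(t)=-1$. A failed pop raises the flag. A nonempty module has flag 0.

### B.1 Programs and rules

A *pouring program* has finitely many registers and instructions. Instruction $g$ has a direction $\Delta_g$, with entries in $\{-1,0,1\}$. It *watches* at most two registers, each with direction $-1$ and an associated successor instruction.

Ideally, $g$ adds $\theta\Delta_g$ to the registers, where $\theta$ is the smallest watched value. It then passes control to the successor associated with the emptied register. An instruction that watches nothing is a halting instruction and has direction zero.

Write $f\xrightarrow{A}g$ when $g$ is the successor of $f$ associated with register $A$. We impose two conditions.

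- This graph has no cycle of length one or two.
- Every executed instruction $g$ has an incoming edge. All its incoming edges carry the same register, its *entry register*, which has direction 0 in $g$.

The network has one module for each register, a set $G$ of gates indexed by the instructions, and one dummy gate $\circ$. Each register has a push port and a pop port. Each gate has an input port and a reference port.

A *rule* consists of a port and a set of $m=|G|-1$ modules. The rules are as follows.

- **R1.** For each $g$ and each unwatched register with nonzero direction in $g$: its push or pop port, according to the sign, with set $G\setminus\{g\}$.
- **R2.** For each edge $f\xrightarrow{A}g$: the pop port of $A$, with set $(G\setminus\{f,g\})\cup\{\circ\}$.
- **R3.** For each such edge: the input port of $g$, with set $(G\setminus\{f,g\})\cup\{A\}$.

The *signal* of a rule $r$ with set $I_r$ is $y_r(t)=\prod_{j\in I_r}e_j(t-4)$.

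### B.2 The circuits

**Ports.** An interface layer of $k$ neurons contains:

- a noisy flag neuron $\tilde e_j$ and a null neuron $\zeta_j$ for each module;
- a null selector neuron for each rule;
- two null neurons $\alpha_P,\alpha'_P$ for each port $P$.

Put $J=r$ if the selector of $r$ is the only selector that fires, and leave $J$ undefined otherwise. Every rule is selected with the same positive probability. Define

$$\psi_P=\prod_{j\in I_J}(\tilde e_j-\zeta_j)$$

if $J$ is a rule for $P$, and $\psi_P=0$ otherwise. Let $\Psi_P=1$ in two cases: $(\alpha_P,\alpha'_P)=(1,0)$ and $\psi_P=1$; or $(\alpha_P,\alpha'_P)=(0,1)$ and $\psi_P\ne-1$. Otherwise let $\Psi_P=0$. Averaging over $\alpha_P,\alpha'_P$ gives $\varepsilon(1-\varepsilon)(1+\psi_P)$.

For each port, use $2^k$ neurons, one for each pattern of the interface layer. Such a neuron has intended value 1 exactly when its pattern is present and $\Psi_P=1$. The port's *drive* is a noisy OR of these neurons. At most one of them has intended value 1. Given the interface layer, the drive therefore fires with probability

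$$p_0+\eta^2(1-\varepsilon)^{2^k-1}\Psi_P,$$

where $p_0$ is the same for all ports.

Conditional on $\tilde e,\zeta,J$, the drives are independent, and at most one has $\psi_P\ne0$. Moreover, given the true flags, the differences $\tilde e_j-\zeta_j$ are independent with means $\eta e_j$. Consequently, for constants $p$ and $\kappa'>0$, the drives read at step $t$ can be represented as

$$1\big\{\omega_P(t)\le p+\kappa'\,y_{J(t)}(t)\,1\{J(t)\text{ is a rule for }P\}\big\}.\tag{2}$$

Here the $J(t)$ and the uniform variables $\omega_P(t)$ are all independent. Independence over time holds because the layers form a pipeline with fresh noise for each output. We use this representation from now on. It ignores a bounded number of initial steps, whose effect is absorbed in the error terms below.

**Registers.** The push neuron copies the push drive, and the pop neuron negates the pop drive. For a constant $\kappa\in(0,1]$, equation (2) gives

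$$\mathbb E[\xi(t)\mid\text{past}]=\kappa\Big(\sum_{\text{push rules}}y_r(t)-\sum_{\text{pop rules}}y_r(t)\Big).\tag{3}$$

**Gates.** The pop neuron takes the AND of the ends of two chains of copying neurons, each fed by a null neuron. For sufficiently long chains, its intended values are independent over time, with mean $\beta\in[1/5,1/4]$.

The push neuron tests whether, over a window of $K$ recent steps, the input drives exceed the reference drives by at least $\pi K/2$ in total. The constant $\pi\in(0,1)$ is specified below.

To implement this test, pass the input drive and the negated reference drive through delay lines of $K$ bundles each. A bundle has an odd number $M$ of neurons. Each neuron after the first bundle takes the majority of the preceding bundle. Put $\Theta=K+\lceil\pi K/2\rceil$ and add $2\Theta-1-2K$ null bundles. The push neuron takes the majority of all neurons in these $2\Theta-1\le4K$ bundles.

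Call a bundle *sound* at a step if, for either intended value, its fraction of errors would be within $\eta/(16K)$ of ε. A sound bundle has a fraction $\frac12\pm\frac\eta2$ of ones, up to that tolerance. If all bundles involved are sound, the combined tolerance is at most $\eta/4$. The push neuron's intended value is then exactly the result of the test.

### B.3 Reference processes

Extend the noise to all integer times. Consider a sequence with values in $\{-1,0,1\}$, obtained by applying a fixed function to time shifts of the noise. Call it *almost local* if, for every $\ell$, its value is determined by the last $\ell$ steps of noise, up to an error probability $C\exp(-\ell^c)$. Functions of finitely many shifts of such sequences are again almost local.

**Lemma B.1.** *Let $\xi$ be almost local. With new constants $C,c>0$, the following hold.*

*(a) A sum of at most $N$ consecutive terms differs from its mean by more than $N^{2/3}$ with probability at most $C\exp(-N^c)$.*

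*(b) Suppose $\mathbb E\xi=-v<0$. The stationary reflected walk [15]*

$$Y(t)=\sup_{s\le t}\sum_{s<i\le t}\xi(i)$$

*satisfies $\Pr(Y(t)>N)\le C\exp(-N^c)$. The indicator of $Y(t)=0$ is almost local, and failed pops have probability $v$. Here the constants also depend on a lower bound for $v$.*

*Proof.* For (a), replace the terms by their approximations with $\ell=\lceil N^{1/6}\rceil$. Split the sum into residue classes modulo $\ell+1$, and apply Hoeffding's inequality to each class.

For (b), part (a) and a union bound show that all backward sums longer than $N$ are negative, except with probability $C\exp(-N^c)$. In that case $Y(t)\le N$, and $Y(t)$ is determined by the last $N$ increments. Finally, take expectations in $Y(t)=Y(t-1)+\xi(t)+1\{\text{failed pop}\}$. □

We compare the network with the following processes, driven by the same noise.

**Extreme gate increments.** Forcing a gate's intended push value to 1 gives *upper increments*, with mean $\eta\beta\in[\eta/5,\eta/4]$. Forcing it to 0 gives *lower increments*, with mean $-\eta(1-\beta)$. Let $F_j(t)$ indicate a failed pop of the stationary reflected walk with the lower increments of gate $j$.

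**Hits.** Fix an edge $f\xrightarrow{A}g$, and let $I$ be the set in its rule R2. Put $F_I=\prod_{j\in I}F_j$. Drive a stationary copy of register $A$ by giving this rule the signal $F_I(t-4)$ and all its other rules the signal 0. Its drift is $-\kappa\,\mathbb EF_I<0$. Let $F_A$ indicate its failed pops.

Conditional on the noise driving this copy, both $F_I(t)$ and $F_A(t)$ are nonincreasing functions of the independent lower increments of the gates. Harris's inequality [16] says that two bounded nonincreasing functions of independent variables are nonnegatively correlated. It gives

$$\mathbb E[F_IF_A]\ge\mathbb EF_I\,\mathbb EF_A\ge\kappa(3\eta/4)^{2m}.$$

A *hit* at time $t$ means that $F_I(t-4)F_A(t-4)=1$, that $J(t)$ is this edge's rule R3, and that $p<\omega_P(t)\le p+\kappa'$ for the input port $P$ of $g$. Hits are almost local and do not depend on $K$ or $M$. Choose $\pi\in(0,1)$ as a lower bound for their probability, over all edges and all $\varepsilon\in[\varepsilon_1,\varepsilon_2]$.

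**Typical windows.** A gate's window is *typical* if:

- with all signals set to 0, its input and reference totals differ by less than $\pi K/8$;
- it contains at least $7\pi K/8$ hits for each incoming edge;
- all bundles involved are sound.

Put $a=\eta_0/10$, and choose $\gamma>0$ with $\gamma(1+48m/\pi)\le a$. By Lemma B.1, we can choose $K$ and then $M$ so that a window is atypical with probability at most $\gamma$. This completes the network.

**Idle gates.** Setting all of a gate's signals to 0 gives its *idle increments*. Its intended push value is then 0 in every typical window. The idle mean is therefore $-b$ with $\eta/2\le b\le1$. Let $Y_j$ be the stationary reflected walk with these increments, and let $e_j^0$ be its flag.

The idle processes of different gates are independent and identically distributed, and $\mathbb Ee_j^0\ge b$. Hence every rule whose set consists of gates has the same idle rate

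$$v=\kappa(\mathbb Ee_j^0)^m>0.$$

**The good event.** Put $E(t)=(t+\nu)^{2/3}$. Require the following for all $0\le s\le t$.

- Sums over $(s,t]$ of upper increments, idle increments, products of $m$ distinct idle flags, and indicators of atypical windows are within $E(t)$ of their means.
- Each register's sum of increments is within $E(t)$ of the sum of the conditional means in (3).
- Every $Y_j(t)$ is at most $E(t)$.

By Lemma B.1, Azuma's inequality and a union bound, this event has probability at least $1-\exp(-\nu^c)$ for large $\nu$. The rest of the proof is deterministic on this event.

### B.4 Motion of the modules

Fix a horizon $H$ and write $E=E(H)$. All times in this subsection are at most $H$. The bounded delays of the circuits contribute only $O(E)$ errors.

A rule is *blocked* while some module in its set is nonempty. A gate is *held* while all its rules are blocked. It is *quiet* on $[s,t]$ if it is held throughout and has size $O(E)$ at time $s$.

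**(F1)** Every gate satisfies $X(t)\le X(s)+\frac b2(t-s)+O(E)$.

This follows from (1) and the upper increments, since $\eta/4\le b/2$.

**(F2)** A held gate satisfies $X(t)=(X(s)-b(t-s))^++O(E)$. If held long enough, it is empty at some time before $s+X(s)/b+O(E)$. After $O(E)$ steps, a quiet gate has the same size and flag as its idle process.

Indeed, a held gate has the idle increments. For the last claim, both walks start at size $O(E)$. The larger reaches zero within $O(E)$ steps, and from then on they coincide.

**(F3)** Suppose each rule of a register is either blocked throughout or has a set consisting of quiet gates. Let $j$ be the number of push rules minus the number of pop rules of the latter kind. Then

$$X(t)=(X(s)+jv(t-s))^++O(E).$$

If there is exactly one rule of that kind, it is a pop rule, and $X(s)=O(E)$, then $X(t)\le2E$ once $t-s$ exceeds a sufficiently large multiple of $E$.

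Both claims follow from (F2), (3) and (1).

**(F4)** For an edge $f\xrightarrow{A}g$, suppose that the gates in its R2 set $I$ are quiet, that $X_A(s)=O(E)$, and that all push rules of $A$ are blocked. Then

$$X_g(t)\ge X_g(s)+a(t-s)-O(E).$$

*Proof.* We first compare any two reflected walks $X,Y$ with increments in $\{-1,0,1\}$. Suppose that the increment of $X$ exceeds that of $Y$ at only $B$ steps after time $s$. Then at most $X(s)+3B$ failed pops of $Y$ are not failed pops of $X$. To see this, note that $(X-Y)^+$ increases by at most 2 at each exceptional step and never increases otherwise. It decreases by 1 whenever a failed pop is lost at a nonexceptional step.

A quiet gate exceeds its lower increments only in atypical windows. The comparison shows that at most $3m\gamma(t-s)+O(E)$ occurrences of $F_I=1$ lack the corresponding actual flags.

Apart from these occurrences, the increments of $A$ are at most those of its stationary copy. This uses (2) and the fact that its push rules are blocked. A second comparison shows that at most $9m\gamma(t-s)+O(E)$ occurrences of $F_A=1$ lack the actual flag.

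Thus all but $12m\gamma(t-s)+O(E)$ hits actually change the input drive of $g$ from 0 to 1. A typical window passes the test if it loses at most $\pi K/4$ hits. Each lost hit belongs to $K$ windows. The intended push value is therefore 0 at no more than

$$\gamma(1+48m/\pi)(t-s)+O(E)\le a(t-s)+O(E)$$

steps. At all other steps the gate has its upper increment, whose mean is at least $2a$. □

### B.5 Executing one instruction

The network is *ready for $g$* if all other gates and the entry register of $g$ have size at most $2E$.

**Lemma B.2.** *There are constants $C_*,C,c>0$ with the following property. Suppose the network is ready for a nonhalting instruction $g$ at time $s$, and let $\theta$ be its smallest watched size. Suppose that $\theta$, $X_g(s)$, and the gap to the other watched size, if any, are all at least $C_*E$. Suppose also that $s+C(\theta+X_g(s))\le H$.*

*Then at some time $s'\le s+C(\theta+X_g(s))$, the network is ready for the correct successor $g'$, and*

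$$X_j(s')=(X_j(s)+\theta\Delta_g(j))^++O(E)\quad\text{for every register }j,$$

$$c\theta\le X_{g'}(s')\le X_g(s)/2+C\theta.$$

*Proof.* *Pouring.* Let $\tau$ be the first time after $s$ at which $g$ or a watched register is empty. Before $\tau$, every other gate is quiet: each of its rules contains either $g$ or a register watched by $g$.

The only register rules not blocked by $g$ are its rules R1 and the rules R2 of its incident edges. Their sets consist of quiet gates. By (F3), the registers move at rates $v\Delta_g$, and the entry register remains $O(E)$.

Apply (F4) to an incoming edge of $g$. It shows that $g$ stays nonempty. Hence $\tau=s+\theta/v+O(E)$, and the register $A$ that empties is the smaller watched one. Since $\tau-s\ge\theta$, we also have

$$a\theta\le X_g(\tau)\le X_g(s)+O(\theta).$$

*Handover.* Let $s'$ be the first time after $\tau$ at which $g$ or the other watched register is empty. Until then, all gates except $g$ and $g'$ remain quiet, and all push rules of $A$ are blocked by $g$. Apply (F4) to $g\xrightarrow{A}g'$. The gate $g'$ grows at rate at least $a$ and is nonempty from time $\tau+O(E)$ onward.

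While both $g$ and $g'$ are nonempty, every rule is blocked except R2 and R3 for this edge. Here we use the absence of two-cycles. We also use that the two successors of an instruction are distinct, which follows from the uniqueness of entry registers.

By (F3), all registers other than $A$ change by only $O(E)$ during the handover. In particular, the other watched register stays nonempty. The gate $g$ is held, so (F2) gives

$$s'-\tau=X_g(\tau)/b+O(E).$$

For large $C_*$, this interval is long enough to give $X_A(s')\le2E$. The gate $g$ is now empty, and the quiet gates have size at most $2E$. The network is therefore ready for $g'$.

Finally, (F1) gives $X_{g'}(s')\le X_g(\tau)/2+O(E)$, and (F4) gives $X_{g'}(s')\ge a^2\theta-O(E)$. □

If $g$ is a halting instruction and $X_g(s)\ge C_*E$, the pouring argument applies with every later horizon. For $t\ge H$ we have $E(t)\le E(H)+\nu^{-1/3}(t-H)$. For large $\nu$, the linear growth in (F4) thus dominates all errors, and $g$ remains the largest gate forever.

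### B.6 The program and its errors

Break each step of $\mathcal M$ into a bounded number of increments, decrements and zero tests. Use three scratch registers $S_1,S_2,S_3$. An arrow below denotes one instruction, which watches the registers on its left and fills those on its right.

| Operation | Instructions |
|---|---|
| Increment or decrement $A$ | $U\to S_1$; then $S_1\to S_2$, giving $A$ direction $+1$ or $-1$; then $S_2\to U$ |
| Test $A$ | $A,U\to S_1$; then $S_1\to S_2$; then $S_2\to A,U$ |
| Double register $Z$ | $Z\to S_1,S_3$; then $S_1\to S_2$; then $S_3\to Z$; then $S_2\to Z$ |

In a test, $A$ empties first exactly when the represented counter is zero. The last two instructions are duplicated to remember the outcome.

Every operation has at least three instructions. It ends by emptying $S_2$, and its first instruction does not touch $S_2$. No other instruction touches its own entry register either. The conditions of B.1 therefore hold, once we give each possible starting instruction an unused predecessor.

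Divide the simulation into epochs. Epoch $i\ge0$ performs $\nu_i=2^i\nu$ steps of $\mathcal M$. Two bookkeeping counters arrange this: each simulated step subtracts one from the first and adds two to the second. When the first reaches zero, they exchange roles. The program then doubles $U$ and every counter register twelve times. Throughout epoch $i$, all counter values are at most $2\nu_i$, and $O(\nu_i)$ instructions are executed.

Let $N_i$ be the actual size of $U$ at the start of epoch $i$. Let $r_i$ be the largest value of

$$|X_A-(k+\tfrac12)N_i|/N_i$$

at that time, over the registers $A$ representing counters, where $k$ is the correct value. Initially $N_0=2\nu^{12}$ and $r_0=0$. We prove by induction that $\nu_i^{12}\le N_i\le3\nu_i^{12}$ and $r_i\le1/10$.

Use the horizon $H_i=C_0\nu_i^{14}$, with $C_0$ a large constant. Then $E_i=E(H_i)=O(\nu_i^{28/3})$.

As long as the representation is accurate, every watched size and every comparison gap is at least $N_i/4$, and every size is $O(\nu_iN_i)$. Lemma B.2 keeps the current gate between $cN_i$ and $O(\nu_iN_i)$. Each instruction thus takes $O(\nu_i^{13})$ steps, and epochs $0,\dots,i$ take $O(\nu_i^{14})$ steps in total. The constants in these time bounds do not depend on $C_0$ once $\nu$ is large. Choosing $C_0$ first and then $\nu$ meets all hypotheses of Lemma B.2.

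It remains to bound the errors.

- Each operation leaves $S_1$ and $S_2$ at size $O(E_i)$. The unused register $S_3$ accumulates $O(\nu_iE_i)$ during the epoch.
- An increment, decrement or test restores $U$ up to $O(E_i)$. Before the doublings, therefore, $X_U=N_i+O(\nu_iE_i)$.
- An increment or decrement changes its register by the current size of $U$, up to $O(E_i)$. A test restores its register up to $O(E_i)$. The error in each counter register thus grows by $O(\nu_i^2E_i)$ during the epoch.
- The doublings multiply both the unit and the existing errors by $2^{12}$, and add errors of $O(\nu_iE_i)$.

It follows that

$$N_{i+1}=2^{12}N_i\big(1+O(\nu_i^{-5/3})\big),\qquad r_{i+1}\le r_i+O(\nu_i^{-2/3}).$$

The same error bounds hold at every step within the epoch. Their sum over all epochs is $O(\nu^{-2/3})$. For large $\nu$, this closes the induction and makes every test and every decoding correct.

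Step $k$ falls in an epoch with $\nu_i\le\nu+k$, so $t_k=O((\nu+k)^{14})$. The assertion about halting was proved after Lemma B.2. □
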